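# Diversity and the Geometry of the Loss: Exact Constants for Ensemble Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ortega, Cabañas and Masegosa bound the loss of an ensemble by $\alpha$ times the difference between the average loss of its members and their diversity. They obtain $\alpha=1$ for the squared loss and $\alpha=4$ for the 0-1 loss. We ask what determines this constant when the members may be combined in any way. For the $p$-th power of the Euclidean distance, $0<p\le 2$, we prove that the best constant is exactly $2^{2-p}$ in every dimension, so the two known values are the ends of one curve. For the absolute loss, the best constant 2 is attained by the interquartile mean, while the median has constant 4 and the mean has no finite constant. We also show that every metric has a critical exponent: smaller powers admit a diversity bound and larger powers do not. On all spaces of nonnegative curvature, including rotation groups and Wasserstein space, the Fréchet median satisfies the bound with the sharp constant $4+2\sqrt2$. These inequalities yield PAC-Bayesian guarantees for bounded losses.

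## 1 Introduction

An ensemble is expected to do well when its members are accurate and differ from one another. For the squared loss this is an identity (Krogh and Vedelsby, 1995). For the majority vote it is an inequality, which loses a factor of four (Germain et al., 2015; Masegosa et al., 2020). Ortega et al. (2021) brought these facts, together with one for the cross-entropy, into the common form

$$L(\rho)\le \alpha\big(\mathbb E_\rho[L(\theta)]-\mathbb D(\rho)\big).$$

Each case of their theorem has its own combination rule and its own proof. It is therefore unclear where the constants come from, or what to expect of an ensemble judged by absolute error, total variation or an angle of rotation. An exact decomposition cannot help here. Among continuous symmetric losses, one exists only for the squared Euclidean distance, up to a change of variables (Heskes, 2025).

In this work we treat $\alpha$ as an invariant of the loss. For the squared loss and the binary 0-1 loss, the diversity $\mathbb D(\rho)$ equals half the expected loss between two random members. That definition makes sense for every symmetric loss, and it leads to our question: *for which losses does some combination rule satisfy the bound, and what is the smallest possible $\alpha$?* The table summarizes the answers.

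| Loss | Best constant | Result |
|---|---|---|
| $p$-th power of the Euclidean distance, $0<p\le2$ | $2^{2-p}$ | Theorem 1 |
| Absolute error, $\ell_1$ distance, total variation | $2$ | Theorems 1, 8, 9 |
| 0-1, Hamming, Kendall's tau | $4$ (with randomization, $2$) | Theorems 3, 9 |
| $d^p$ for an arbitrary metric $d$ | finite below a critical $p$, infinite above | Theorem 4, Corollary 5 |
| Distance in nonnegative curvature | at most $4+2\sqrt2$ | Theorem 6 |

## 2 Related Work

### Diversity Measures

The mean dissimilarity between two random draws is the quadratic entropy of Rao (1982). Subtracting half of it from the mean loss gives a kernel score (Gneiting and Raftery, 2007). For the absolute loss this is the continuous ranked probability score (CRPS), and for powers of the Euclidean distance it is the energy score. Gneiting (2012) studied the losses whose score is always nonnegative and named them after Cover and Hart (1967). Gruber and Buettner (2024) gave a bias-variance-covariance decomposition for kernel scores. These scores evaluate an ensemble as a distribution. We ask how good a single prediction can be extracted from it.

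### Diversity and Generalization

Wood et al. (2023) derive exact decompositions for Bregman divergences, combining the members by their centroid. For the 0-1 and absolute losses, their diversity effect depends on the labels. Audhkhasi et al. (2013) treat other losses by Taylor expansion, with label-dependent coefficients and remainders. For voting, Wu et al. (2021) refine the second-order bound, and Theisen et al. (2023) give a multiclass bound in terms of disagreement under a competence assumption. Our inequalities use a label-free diversity, have no remainder, and assume nothing about the members. To our knowledge, the best constant over all combination rules has not been studied.

We borrow several tools from metric geometry. The use of a minimax argument to intersect balls comes from the extension theory of Hölder maps (Minty, 1970; Wells and Williams, 1975). The moment inequalities in Lemma 11 are known, as is their proof by interpolation (Wells and Williams, 1975; Naor and Oleszkiewicz, 2019). The latter paper also finds the constant $2^{2-p}$, in a different inequality about a common center for two random vectors.

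### Diversity and Combination Rules

Trimmed means have been recommended for combining forecasts on empirical grounds (Jose and Winkler, 2008). Our analysis singles out one trimming level. Its multivariate version minimizes an objective with half weight on diversity. Objectives of this form appear in negative correlation learning (Liu and Yao, 1999) and Q-aggregation (Dai et al., 2012), where they are fitted to labels. Here the objective is fitted to the members' predictions at a single input.

## 3 Preliminaries

Let $\nu$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ has at least two points. A *loss* is a symmetric function $\ell:\mathcal Y^2\to[0,\infty)$ that vanishes exactly on the diagonal. An *ensemble* is a distribution $\rho$ on a finite family of predictors $h_\theta:\mathcal X\to\mathcal Y$, $\theta\in\Theta$, with finite expected losses $L(\theta)=\mathbb E_\nu\,\ell(h_\theta(x),y)$. Functions integrated against $\nu$ are assumed measurable.

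A *profile* is a finitely supported distribution $\mu$ on $\mathcal Y$. We write $H,H'$ for independent draws from $\mu$, and set

$$V(\mu)=\tfrac12\,\mathbb E\,\ell(H,H'),\qquad S(\mu,y)=\mathbb E\,\ell(H,y)-V(\mu).$$

At an input $x$, the ensemble has the profile $\mu_x$, the law of $h_\theta(x)$ under $\rho$. A *combiner* $c$ maps profiles to points of $\mathcal Y$. The loss of the ensemble and its *diversity* are

$$L(\rho)=\mathbb E_\nu\,\ell(c(\mu_x),y),\qquad \mathbb D(\rho)=\mathbb E_\nu V(\mu_x).$$

The *diversity bound* with constant $\alpha>0$ is the statement

$$L(\rho)\le\alpha\big(\mathbb E_\rho[L(\theta)]-\mathbb D(\rho)\big)\quad\text{for all ensembles and all }\nu. \tag{1}$$

By integrating in one direction and taking $\nu$ to be a point mass in the other, (1) is equivalent to

$$\ell(c(\mu),y)\le\alpha\,S(\mu,y)\quad\text{for all }\mu\text{ and }y. \tag{2}$$

Let $\alpha(c)$ be the smallest such constant, or $\infty$ if there is none. Our object of study is $\alpha^\star(\ell)=\inf_c\alpha(c)$.

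A *centroid* of $\mu$ is a minimizer of $z\mapsto\mathbb E\,\ell(H,z)$, or equivalently of $S(\mu,\cdot)$. The mean, the median and the plurality vote are centroids for their respective losses.

Two classes of losses will recur. A loss is *Cover–Hart* if $S\ge0$ always, that is, if diversity never exceeds the average loss. Every metric is Cover–Hart by the triangle inequality. The square root of a Cover–Hart loss is a metric (Lemma 2), and we assume throughout that this metric is complete.

A loss has *negative type* if $\sum_{i,j}a_ia_j\ell(y_i,y_j)\le0$ whenever $\sum_i a_i=0$. By Schoenberg (1938), this holds exactly when $\ell(y,y')=\|\phi(y)-\phi(y')\|^2$ for a map $\phi$ into a Hilbert space, and it holds for $|y-y'|^p$ on $\mathbb R$ when $0<p\le2$. Expanding squares then gives

$$S(\mu,y)=\|\phi(y)-\mathbb E\,\phi(H)\|^2. \tag{3}$$

## 4 Diversity and the Geometry of the Loss

### 4.1 Finding the Best Constant for Powers of a Norm

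We first consider norms on $\mathbb R^N$ for which there is a measure $\sigma$ with

$$\|v\|^p=\int|\langle u,v\rangle|^p\,\sigma(du)\quad\text{for all }v. \tag{4}$$

The $\ell_q$ norm satisfies (4) whenever $1\le q\le2$ and $0<p\le q$. For $p=q$, take the counting measure on the standard basis. For $p<q$, take a multiple of the law of a vector with independent standard symmetric $q$-stable coordinates. In particular, the Euclidean norm qualifies for every $p\le2$.

**Theorem 1.** *Let $0<p\le2$, let the norm satisfy (4), and let $\mathcal Y\subseteq\mathbb R^N$ be closed and convex. For $\ell(y,y')=\|y-y'\|^p$,*

$$\alpha^\star(\ell)=2^{2-p},$$

*and some combiner attains this value.*

The proof is in Appendix A. At $p=2$ we recover the constant 1 of the squared loss. As $p\to0$, the loss tends to the 0-1 loss and the constant tends to 4. The constant depends neither on the dimension nor on the number of members: the hardest profile consists of two equally weighted predictions.

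### 4.2 Could Another Diversity Measure Do Better?

The value of $\alpha^\star$ depends on how much is subtracted in (1). The next lemma shows that we subtract as much as any label-free pairwise measure can.

**Lemma 2.**

*(i) Let $\kappa$ be symmetric with $\kappa(y,y)=0$. Suppose that some combiner and some $\alpha>0$ satisfy $\ell(c(\mu),y)\le\alpha\big(\mathbb E\,\ell(H,y)-\mathbb E\,\kappa(H,H')\big)$ for all $\mu,y$. Then $\kappa\le\ell/2$.*

*(ii) For the squared loss and the binary 0-1 loss, $\mathbb D(\rho)$ is the diversity of Ortega et al. For the multiclass 0-1 loss, it is at least as large as theirs.*

*(iii) Always $\alpha^\star(\ell)\ge1$. If $\alpha^\star(\ell)<\infty$, then $\ell$ is Cover–Hart. If $\ell$ is Cover–Hart, then $\sqrt\ell$ is a metric.*

With this measure, the values 1 and 4 have a general meaning.

**Theorem 3.**

*(i) If $\ell$ has negative type, then every centroid satisfies (2) with $\alpha=4$, and $\alpha^\star(\ell)\le4$. If in addition $\mathcal Y$ is finite, then $\alpha^\star(\ell)=4$.*

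*(ii) An arbitrary loss has $\alpha^\star(\ell)=1$ if and only if $\ell(y,y')=\|\phi(y)-\phi(y')\|^2$, where $\phi$ maps $\mathcal Y$ onto a convex subset of a Hilbert space.*

Both results are proved in Appendix B. Part (i) of the theorem is a simple extension of the known bound for voting. It covers the Hamming loss and Kendall's tau, which are sums of 0-1 losses. Part (ii) says that a bound with constant one can hold only where the Krogh–Vedelsby identity does. It is a counterpart to the theorem of Heskes (2025): we prescribe the diversity term, but assume only an inequality and no continuity.

### 4.3 Which Losses Admit a Diversity Bound?

Ortega et al. list $\mathbb D(\rho)\le\mathbb E_\rho[L(\theta)]$ among the elementary properties of their measures. This is the Cover–Hart property, and by Lemma 2 it is necessary for a diversity bound. It turns out to be almost sufficient, even when the representation (3) is unavailable.

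**Theorem 4.** *Let $\ell$ be Cover–Hart and let $0<t<1$. Then*

$$\alpha^\star(\ell^{\,t})\le\frac{16}{1-2^{t-1}},$$

*and every centroid for $\ell^{\,t}$ satisfies (2) with this constant. Conversely, there is a metric $\ell$ with $\alpha^\star(\ell)=\infty$ and $\alpha^\star(\ell^{\,t})\ge1/(1-2^{t-1})$ for all $0<t<1$.*

The worst-case constant is thus determined up to a factor of 16. Since every loss with a diversity bound is a power of a metric, the following consequence covers all symmetric losses, apart from boundary cases.

**Corollary 5.** *For a complete metric $d$, let $p^\star=\sup\{p>0:d^p\text{ is Cover–Hart}\}\in[1,\infty]$. Then $\alpha^\star(d^p)$ is finite for $0<p<p^\star$ and infinite for $p>p^\star$.*

A large family of examples comes from curvature. If $(\mathcal Y,d)$ is a complete geodesic space of nonnegative Alexandrov curvature, then $d^2$ is Cover–Hart (Lang and Schroeder, 1997; Sturm, 1999). This includes spheres, flat tori, the rotation group $SO(3)$, and the 2-Wasserstein space over $\mathbb R^N$ (Ambrosio et al., 2005). For the distance itself we can find the sharp constant of the centroid, which here is the Fréchet median.

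**Theorem 6.** *Let $d$ be a complete metric such that $d^2$ is Cover–Hart, and let $\ell=d$. Then every centroid satisfies (2) with*

$$\alpha=4+2\sqrt2,$$

*and $\alpha^\star(d)\le4+2\sqrt2$. However ties are broken, no smaller constant holds for centroids on all flat tori.*

The proofs are in Appendix C. On these spaces, squaring the distance can destroy the bound. Let $\mu$ be uniform on two points at distance $\delta$, and let $y$ be a midpoint. For the loss $d^p$,

$$S(\mu,y)=(2^{-p}-\tfrac14)\,\delta^p.$$

This is negative for $p>2$. For $p=2$ it is zero, so (2) forces $c(\mu)=y$, which is impossible if there are two midpoints. Hence on spheres, tori, $SO(3)$ and the Wasserstein space with $N\ge2$, the loss $d^p$ admits a diversity bound exactly when $p<2$.

### 4.4 How Should the Members Be Combined?

The proof of Theorem 1 gives no formula for the optimal combiner. The two usual candidates both fail.

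**Proposition 7.** *Let $\mathcal Y=\mathbb R$ and $\ell(y,y')=|y-y'|^p$ with $0<p<2$. The mean has $\alpha(c)=\infty$. The centroid has $\alpha(c)>2^{2-p}$, and $\alpha(c)=4$ when $p\le1$.*

For the absolute loss, an optimal rule lies between them. Let $F$ be the distribution function of $\mu$. For $0<\gamma<1/2$, the $\gamma$-trimmed mean is

$$c_\gamma(\mu)=\frac1{1-2\gamma}\int_\gamma^{1-\gamma}F^{-1}(u)\,du.$$

**Theorem 8.** *For the absolute loss on $\mathbb R$,*

$$\alpha(c_\gamma)=\begin{cases}\dfrac1{4\gamma(1-2\gamma)},&0<\gamma\le1/3,\\[2ex] \dfrac1{(1-\gamma)^2},&1/3\le\gamma<1/2.\end{cases}$$

*The interquartile mean $c_{1/4}$ is the only trimmed mean with the optimal constant 2.*

In forecasting terms, the absolute error of the interquartile mean is at most twice the CRPS of the ensemble, for every outcome. No other point forecast guarantees a smaller factor.

Trimming relies on the order of the real line, but it has a variational description that does not.

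**Theorem 9.** *Let $\mathcal Y$ be a compact metric space, and let $\ell$ be continuous and of negative type. Given a profile $\mu$, let $\lambda$ minimize*

$$J(\lambda)=\mathbb E\,\ell(Z,H)-\tfrac14\,\mathbb E\,\ell(Z,Z')$$

*over distributions on $\mathcal Y$, where $Z,Z'\sim\lambda$ and $H\sim\mu$ are independent. Then*

$$\mathbb E\,\ell(Z,y)\le2\,S(\mu,y)\quad\text{for all }y.$$

*If $\ell$ is a metric, no randomized combiner has a smaller constant. If $\ell$ is the distance of a norm and $\mathcal Y\subseteq\mathbb R^N$ is convex, then $c(\mu)=\mathbb EZ$ is an optimal deterministic combiner.*

For the absolute loss on an interval, $\lambda$ is the central half of $\mu$, so $\mathbb EZ$ is the interquartile mean. For the 0-1 loss, $\lambda$ is the Euclidean projection of the vector $2\mu$ onto the simplex, known as its sparsemax (Martins and Astudillo, 2016). Drawing a label from it halves the constant of the majority vote. These claims are proved in Appendix D.

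### 4.5 How Can an Ensemble Be Certified from Data?

Because the diversity is pairwise, the tandem-loss argument of Masegosa et al. (2020) applies. For a sample $D$ of size $n$, write $\hat S(\rho)=\mathbb E_\rho[\hat L(\theta,D)]-\hat{\mathbb D}(\rho,D)$, where hats denote averages over $D$.

**Corollary 10 (PAC-Bayes bounds).** *Let $\ell\le B$, and let a combiner satisfy (2) with constant $\alpha$, in expectation if it is randomized. Fix a prior $\pi$ on $\Theta$, $\xi\in(0,1)$ and $n\ge8$, and put*

$$\varepsilon(\rho)=\frac{2\,KL(\rho\,\|\,\pi)+\ln(2\sqrt n/\xi)}{n}.$$

*With probability at least $1-\xi$ over $D\sim\nu^n$, all $\rho$ satisfy*

$$L(\rho)\le\alpha\Big(\hat S(\rho)+\tfrac32B\sqrt{\varepsilon(\rho)/2}\Big).$$

*If $\ell$ is a metric, the same statement holds with the right-hand side*

$$\alpha\Big(\hat S(\rho)+\sqrt{2B\hat S(\rho)\,\varepsilon(\rho)}+2B\,\varepsilon(\rho)\Big).$$

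For example, with bounded outputs, training an ensemble on the CRPS minimizes the empirical term of a bound on the absolute error of its interquartile mean.

The constant also decides how many members are needed before the bound can show a gain. For a metric loss and $K$ equally weighted members,

$$\mathbb E_\rho[L(\theta)]-\mathbb D(\rho)\ge\tfrac1K\,\mathbb E_\rho[L(\theta)]. \tag{5}$$

So (1) can certify an improvement over the best member only if $K>\alpha$. Ortega et al. report that their voting ensembles never met the corresponding criterion. With their default $K=4$ and $\alpha=4$, inequality (5) and Lemma 2(ii) show that this was unavoidable. With $\alpha=2$, three members can suffice. Appendix E contains the proofs.

## 5 Discussion and Limitations

The constants of Ortega et al. for the squared and 0-1 losses are the extreme values of an invariant of negative-type losses. Beyond that class, the invariant is finite essentially whenever diversity cannot exceed the average loss. Optimizing it also changes the combination rule: for $|y-y'|^p$, the centroid is optimal only at $p=2$.

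The analysis has several limitations. It concerns symmetric losses, so it does not cover the cross-entropy. Optimality refers to the worst-case constant, and a combiner with a better guarantee need not have a lower loss on a given problem. If the profile equals the conditional law of the label, for instance, the centroid is the Bayes prediction. We report no experiments.

Three questions remain open. Corollary 5 does not decide the case $p=p^\star$, where Euclidean spaces and spheres behave differently. Theorem 6 is sharp for centroids, but another combiner might do better. Finally, we have no efficient construction of the combiner in Theorem 1 for general $p$ in high dimension.

## References

Ambrosio, L., Gigli, N. and Savaré, G. (2005). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.

Audhkhasi, K., Sethy, A., Ramabhadran, B. and Narayanan, S. (2013). Generalized ambiguity decomposition for understanding ensemble diversity. arXiv:1312.7463.

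Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.

Germain, P., Lacasse, A., Laviolette, F., Marchand, M. and Roy, J.-F. (2015). Risk bounds for the majority vote: from a PAC-Bayesian analysis to a learning algorithm. *JMLR* 16.

Gneiting, T. (2012). On the Cover-Hart inequality: what's a sample of size one worth? arXiv:1206.3381.

Gneiting, T. and Raftery, A. (2007). Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* 102.

Gruber, S. and Buettner, F. (2024). A bias-variance-covariance decomposition of kernel scores for generative models. *ICML*.

Heskes, T. (2025). Bias-variance decompositions: the exclusive privilege of Bregman divergences. arXiv:2501.18581.

Jose, V. and Winkler, R. (2008). Simple robust averages of forecasts: some empirical results. *Int. J. Forecasting* 24.

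Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. *NIPS* 7.

Lang, U. and Schroeder, V. (1997). Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.* 7.

Liu, Y. and Yao, X. (1999). Ensemble learning via negative correlation. *Neural Networks* 12.

Martins, A. and Astudillo, R. (2016). From softmax to sparsemax: a sparse model of attention and multi-label classification. *ICML*.

Masegosa, A., Lorenzen, S., Igel, C. and Seldin, Y. (2020). Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*.

Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.

Minty, G. (1970). On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions. *Bull. Amer. Math. Soc.* 76.

Naor, A. and Oleszkiewicz, K. (2019). Moments of the distance between independent random vectors. arXiv:1905.01274.

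Ortega, L., Cabañas, R. and Masegosa, A. (2021). Diversity and generalization in neural network ensembles. arXiv:2110.13786.

Rao, C. R. (1982). Diversity and dissimilarity coefficients: a unified approach. *Theor. Popul. Biol.* 21.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44.

Sturm, K.-T. (1999). Metric spaces of lower bounded curvature. *Expo. Math.* 17.

Theisen, R., Kim, H., Yang, Y., Hodgkinson, L. and Mahoney, M. (2023). When are ensembles really effective? *NeurIPS*.

Wells, J. and Williams, L. (1975). *Embeddings and Extensions in Analysis*. Springer.

Wood, D., Mu, T., Webb, A., Reeve, H., Luján, M. and Brown, G. (2023). A unified theory of diversity in ensemble learning. *JMLR* 24.

Wu, Y.-S., Masegosa, A., Lorenzen, S., Igel, C. and Seldin, Y. (2021). Chebyshev-Cantelli PAC-Bayes-Bennett inequality for the weighted majority vote. *NeurIPS*.

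## Appendix A. Finding the Best Constant for Powers of a Norm

We repeatedly use the score of a two-point profile, which follows directly from the definition:

$$S\big((1-w)\delta_y+w\delta_h,\;y\big)=w^2\,\ell(h,y). \tag{6}$$

### A.1 Two moment inequalities

**Lemma 11.** *Let $X$ take finitely many values, and let $X'$ be an independent copy.*

*(a) If $X$ lies in a Hilbert space and $r\ge2$, then $\mathbb E\|X-X'\|^r\le2^{r-1}\,\mathbb E\|X\|^r$.*

*(b) If $X$ is real and $1\le p\le2$, then $\mathbb E|X-\mathbb EX|^p\le2^{1-p}\,\mathbb E|X-X'|^p$.*

*Proof.* On a finite probability space with weights $\lambda_i$, define $Tf(i,j)=f(i)-f(j)$. As a map $L_r(\lambda)\to L_r(\lambda\times\lambda)$, it has norm at most $\sqrt2$ for $r=2$ and at most $2$ for $r=\infty$. By the Riesz–Thorin theorem, its norm is at most $2^{1-1/r}$ for $2\le r\le\infty$.

This is (a) for scalars. For vectors, apply the scalar case to $\langle G,X\rangle$, where $G$ is a standard Gaussian vector in the span of the values of $X$, and average over $G$.

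By duality, the adjoint $T^*g(i)=\sum_j\lambda_j\big(g(i,j)-g(j,i)\big)$ has norm at most $2^{1/p}$ on $L_p$ for $1\le p\le2$. Since $T^*Tf=2(f-\mathbb Ef)$, we get $2\|f-\mathbb Ef\|_p\le2^{1/p}\|Tf\|_p$. This is (b). ∎

### A.2 Proof of Theorem 1

*Lower bound.* Let $\mu$ be uniform on two points at distance $\delta>0$. By (6), the score at each of them is $\delta^p/4$. Any prediction is at distance at least $\delta/2$ from one of them. Hence $\alpha\ge2^{2-p}$.

*Upper bound.* Fix $\mu$. By (4), $\ell$ is a mixture of negative-type kernels, so (3) holds. Put

$$R(y)=\big(2^{2-p}S(\mu,y)\big)^{1/p},\qquad r=\max\{1,p\}.$$

We must find $z\in\mathcal Y$ with $\|z-y\|\le R(y)$ for all $y\in\mathcal Y$. We first show that every finitely supported random label $Y$ satisfies

$$\mathbb E\|Y-\mathbb EY\|^r\le\mathbb E\,R(Y)^r. \tag{7}$$

Let $X=\phi(Y)-\mathbb E\,\phi(H)$, and let $(X',Y')$ be an independent copy of $(X,Y)$. Then $\|X\|^2=S(\mu,Y)$ and $\|X-X'\|^2=\|Y-Y'\|^p$.

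If $p\ge1$, apply Lemma 11(b) to $\langle u,Y\rangle$, integrate against $\sigma$, and then use Lemma 11(a) with exponent 2:

$$\mathbb E\|Y-\mathbb EY\|^p\le2^{1-p}\,\mathbb E\|X-X'\|^2\le2^{2-p}\,\mathbb E\|X\|^2=\mathbb E\,R(Y)^p.$$

If $p<1$, use Jensen's inequality and Lemma 11(a) with exponent $2/p$:

$$\mathbb E\|Y-\mathbb EY\|\le\mathbb E\|Y-Y'\|=\mathbb E\|X-X'\|^{2/p}\le2^{2/p-1}\,\mathbb E\|X\|^{2/p}=\mathbb E\,R(Y).$$

This proves (7).

Now take $y_1,\dots,y_k\in\mathcal Y$, with convex hull $C\subseteq\mathcal Y$. For $z\in C$ and a probability vector $\lambda$, let

$$\Phi(z,\lambda)=\sum_j\lambda_j\big(\|z-y_j\|^r-R(y_j)^r\big).$$

This function is continuous, convex in $z$ and affine in $\lambda$. By (7), the choice $z=\sum_j\lambda_jy_j$ gives $\min_z\Phi(z,\lambda)\le0$ for every $\lambda$. The minimax theorem then provides a single $z\in C$ with $\|z-y_j\|\le R(y_j)$ for all $j$.

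The compact sets $\{z\in\mathcal Y:\|z-y\|\le R(y)\}$, $y\in\mathcal Y$, therefore have the finite intersection property. Let $c(\mu)$ be any point common to all of them. ∎

## Appendix B. Could Another Diversity Measure Do Better?

### B.1 Proof of Lemma 2

(i) The right-hand side must be nonnegative. For $\mu=(1-w)\delta_y+w\delta_h$, this gives $w\,\ell(h,y)\ge2w(1-w)\kappa(h,y)$. Divide by $w$ and let $w\to0$.

(ii) For the squared loss, their measure is $\mathbb E_\nu\operatorname{Var}(H)$, and $\operatorname{Var}(H)=V(\mu)$. For the 0-1 loss, it is $\mathbb E_\nu[W(1-W)]$ with $W=\mathbb P(H\ne y)$. If exactly one of $H,H'$ equals $y$, then $H\neq H'$, so $2W(1-W)\le2V(\mu)$. With two classes the converse implication also holds.

(iii) If (2) holds, then $S\ge0$, so $\ell$ is Cover–Hart. For $\mu=\delta_h$, the label $y=h$ forces $c(\mu)=h$, and any other label then forces $\alpha\ge1$.

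If $\ell$ is Cover–Hart, the profile $w\delta_h+(1-w)\delta_{h'}$ gives

$$\ell(h,h')\le\frac{\ell(h,y)}{1-w}+\frac{\ell(h',y)}{w}.$$

The infimum of the right-hand side over $w\in(0,1)$ is $\big(\sqrt{\ell(h,y)}+\sqrt{\ell(h',y)}\big)^2$. ∎

### B.2 A criterion for centroids

**Lemma 12.** *Let $\ell$ be Cover–Hart, and suppose that*

$$\ell(y,y')\le\beta\max\{S(\mu,y),S(\mu,y')\}\quad\text{for all }\mu,y,y'.$$

*Then every centroid satisfies (2) with constant $\beta$, and $\alpha^\star(\ell)\le\beta$.*

*Proof.* If $y'$ is a centroid, the maximum equals $S(\mu,y)$. This proves the first claim.

For the second, let $s=\inf_yS(\mu,y)$ and $\epsilon>0$. If $s>0$, any $z$ with $S(\mu,z)\le(1+\epsilon)s$ satisfies (2) with constant $(1+\epsilon)\beta$. If $s=0$, the hypothesis makes a minimizing sequence Cauchy for $\sqrt\ell$. Its limit is a centroid, since $S(\mu,\cdot)$ is continuous. ∎

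### B.3 Proof of Theorem 3

(i) By (3) and the triangle inequality, $\sqrt{\ell(y,y')}\le\sqrt{S(\mu,y)}+\sqrt{S(\mu,y')}$. So Lemma 12 applies with $\beta=4$.

If $\mathcal Y$ is finite, let $\mu$ be uniform on two distinct points with the smallest mutual loss $\delta$. Both have score $\delta/4$, and any prediction has loss at least $\delta$ against one of them.

(ii) If $\phi(\mathcal Y)$ is convex, let $c(\mu)=\phi^{-1}(\mathbb E\,\phi(H))$. By (3), this gives equality in (2) with $\alpha=1$.

Conversely, suppose that $\alpha^\star(\ell)=1$. Fix a profile $\mu$ with support $A$. For each $\epsilon>0$ there is a point $z_\epsilon$ such that

$$(1+\epsilon)S(\mu,y)-\ell(z_\epsilon,y)\ge0\quad\text{for all }y.$$

The average of the left-hand side over $y\sim\mu$ equals $\epsilon V(\mu)-S(\mu,z_\epsilon)$. Since $S\ge0$, it follows that, as $\epsilon\to0$,

$$S(\mu,z_\epsilon)\to0\qquad\text{and}\qquad\ell(z_\epsilon,y)\to S(\mu,y)\ \text{ for every }y\in A.$$

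For any distribution $\lambda$ on $A$ we therefore have

$$0\le\lim_{\epsilon\to0}S(\lambda,z_\epsilon)=\sum_{y\in A}\lambda_yS(\mu,y)-V(\lambda)=-\frac12\sum_{y,y'\in A}(\lambda_y-\mu_y)(\lambda_{y'}-\mu_{y'})\,\ell(y,y').$$

Every zero-sum vector on $A$ is a multiple of some $\lambda-\mu$, and $A$ is an arbitrary finite set. Hence $\ell$ has negative type.

By (3), $\phi(z_\epsilon)\to\mathbb E\,\phi(H)$. The point $z_1$, obtained for $\epsilon=1$, satisfies

$$\|\phi(z_1)-\phi(z_\epsilon)\|^2\le2S(\mu,z_\epsilon)\to0.$$

Thus $\mathbb E\,\phi(H)=\phi(z_1)$, and $\phi(\mathcal Y)$ is convex. ∎

## Appendix C. Which Losses Admit a Diversity Bound?

If $\ell$ is Cover–Hart, we may apply $S\ge0$ to a reweighted profile. For every function $u\ge0$ and every $y$, this gives

$$\mathbb E\Big[u(H)u(H')\big(\ell(H,y)+\ell(H',y)-\ell(H,H')\big)\Big]\ge0. \tag{8}$$

### C.1 Proofs of Theorem 4 and Corollary 5

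Write $S_t$ for the score of $\ell^{\,t}$. Fix $\mu$ and $y$, and put

$$A=\ell(H,y),\qquad A'=\ell(H',y),\qquad g=A+A'-\ell(H,H').$$

The concave function $x^t$ lies below its tangent at $A+A'$, and $x^{t-1}=\Gamma(1-t)^{-1}\int_0^\infty e^{-vx}v^{-t}\,dv$ for $x>0$. Hence

$$\ell(H,H')^t\le(A+A')^t-\frac{t}{\Gamma(1-t)}\int_0^\infty e^{-vA}e^{-vA'}g\;v^{-t}\,dv.$$

This also holds when $A=A'=0$, since both sides then vanish. By (8), the integrand has nonnegative expectation for every $v$. Therefore $\mathbb E\,\ell(H,H')^t\le\mathbb E(A+A')^t$.

The function $a^t+b^t-(a+b)^t$ is nondecreasing in each variable, so it is at least $(2-2^t)\min\{a,b\}^t$. We conclude that

$$S_t(\mu,y)\ge(1-2^{t-1})\,\mathbb E\min\{A,A'\}^t. \tag{9}$$

In particular, $\ell^{\,t}$ is Cover–Hart.

Now take two labels $y,y'$. Since $\sqrt\ell$ is a metric, every point has loss at least $\ell(y,y')/4$ against one of them. So for one of the two labels, $H$ has such a loss with probability at least $1/2$. Applying (9) at that label gives

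$$\max\{S_t(\mu,y),S_t(\mu,y')\}\ge\frac{1-2^{t-1}}{4}\Big(\frac{\ell(y,y')}4\Big)^t\ge\frac{1-2^{t-1}}{16}\,\ell(y,y')^t.$$

Lemma 12 yields the upper bound.

For the converse, let $\ell$ be the path metric of the complete bipartite graph with parts $\{a,b\}$ and $\mathbb N$. Let $\mu$ be uniform on $\{1,\dots,K\}$. For $0<t\le1$,

$$S_t(\mu,a)=S_t(\mu,b)=1-2^{t-1}(1-1/K).$$

Every prediction has loss at least 1 against $a$ or $b$. Letting $K\to\infty$ proves both lower bounds.

For Corollary 5, if $p<p^\star$, choose $q>p$ with $d^q$ Cover–Hart and apply the theorem with $t=p/q$. If $p>p^\star$, apply Lemma 2(iii). ∎

### C.2 Proof of Theorem 6

By Lemma 12, the upper bound follows from

$$S(\mu,y)+S(\mu,y')\ge\big(1-2^{-1/2}\big)\,d(y,y'), \tag{10}$$

because $2/(1-2^{-1/2})=4+2\sqrt2$. We may assume that $y\ne y'$ and rescale so that $d(y,y')=2$. Define $\tau$ and $e$ by

$$d(H,y)=1+\tau+e,\qquad d(H,y')=1-\tau+e.$$

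The triangle inequality gives $|\tau|\le1$ and $e\ge0$. Primed variables below refer to $H'$. Put $\Delta=\big(d(H,H')-e-e'\big)_+$. Then

$$S(\mu,y)+S(\mu,y')=2+2\,\mathbb Ee-\mathbb E\,d(H,H')\ge2-\mathbb E\Delta.$$

It remains to show that $\mathbb E\Delta\le\sqrt2$.

*Step 1: removing the excess $e$.* We claim that, for either sign and every function $u\ge0$,

$$\mathbb E\Big[u(H)u(H')\big((1\pm\tau)^2+(1\pm\tau')^2-\Delta^2\big)\Big]\ge0. \tag{11}$$

Let $r=d(H,y)$ and $k=(1+\tau)/r$. If $r=0$, then $1+\tau=e=0$ and we set $k=0$. For each pair $H,H'$, choose vectors $v,v'$ in the plane with $|v|=r$, $|v'|=r'$ and $|v-v'|=d(H,H')$.

We have $|kv|=1+\tau$ and $|v-kv|=e$, and likewise for $v'$. So $|kv-k'v'|\ge\Delta$, and

$$(1+\tau)^2+(1+\tau')^2-\Delta^2\ge2kk'\langle v,v'\rangle=kk'\big(r^2+r'^2-d(H,H')^2\big).$$

Since $k\ge0$ depends only on $H$, we may apply (8) to the loss $d^2$ with weight $uk$. This proves (11) with the plus sign. The same argument at $y'$ gives the minus sign.

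*Step 2: choosing the weights.* Use $u=1-\frac23\tau$ with the plus sign and $u=1+\frac23\tau$ with the minus sign. Write

$$P=\tau\tau',\qquad Q=(\tau+\tau')^2,\qquad b=1+\tfrac49P\ge\tfrac59.$$

The products of the weights are $b\mp\frac23(\tau+\tau')$, and $(1\pm\tau)^2+(1\pm\tau')^2=2+Q-2P\pm2(\tau+\tau')$. Averaging the two inequalities gives

$$\mathbb E[b\Delta^2]\le\mathbb E\big[b(2+Q-2P)-\tfrac43Q\big].$$

We combine this with $2\sqrt2\,\Delta\le b\Delta^2+2/b$ and $2b+2/b=4+2(b-1)^2/b$ to obtain

$$2\sqrt2\;\mathbb E\Delta\le4-2\,\mathbb EP+\mathbb EM,\qquad M=\frac{4P-3}{9}\,Q-\frac89P^2\Big(1-\frac4{9b}\Big).$$

By independence, $\mathbb EP=(\mathbb E\tau)^2\ge0$. If $P\le3/4$, both terms of $M$ are nonpositive. If $P>3/4$, then $b>4/3$, and since $Q\le4$,

$$M\le\frac{4(4P-3)}9-\frac{16}{27}P^2=-\frac4{27}(2P-3)^2\le0.$$

Thus $\mathbb E\Delta\le\sqrt2$, which proves (10).

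*Sharpness.* On the flat torus $(\mathbb R/4\mathbb Z)^N$, let $\mu$ be uniform on $\{-1,1\}^N$. Translation by $(2,\dots,2)$ is an isometry that preserves $\mu$. If $z$ is any centroid, its translate $y$ is therefore also a centroid, and $d(z,y)=2\sqrt N$. With $B_N\sim\mathrm{Bin}(N,1/2)$,

$$S(\mu,y)\le S(\mu,0)=\sqrt N-\mathbb E\sqrt{B_N}=\big(1-2^{-1/2}+o(1)\big)\sqrt N.$$

Hence $d(z,y)/S(\mu,y)\ge4+2\sqrt2-o(1)$ as $N\to\infty$. ∎

## Appendix D. How Should the Members Be Combined?

### D.1 Proof of Proposition 7

Take $\mu=(1-w)\delta_0+w\delta_1$ and $y=0$, so that $S(\mu,y)=w^2$. For the mean, the ratio of loss to score is $w^{p-2}$, which is unbounded as $w\to0$.

If $p\le1$ and $w>1/2$, then

$$(1-w)|z|^p+w|1-z|^p\ge(1-w)+(2w-1)|1-z|^p,$$

with equality at $z=1$. So the unique centroid is 1. The ratio $w^{-2}$ tends to 4 as $w\downarrow1/2$, and Theorem 3 gives the matching upper bound.

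If $1<p<2$, the centroid is $z(w)=\big(1+((1-w)/w)^{1/(p-1)}\big)^{-1}$. At $w=1/2$, the ratio $z(w)^p/w^2$ equals $2^{2-p}$, and its logarithmic derivative is $2p/(p-1)-4>0$. The ratio is therefore larger for $w$ slightly above $1/2$. ∎

### D.2 Proof of Theorem 8

Let $G(w)=\min\{1,(w-\gamma)_+/(1-2\gamma)\}$. Let $Z=F^{-1}(U)$, with $U$ uniform on $[\gamma,1-\gamma]$. Then $c_\gamma(\mu)=\mathbb EZ$, and $Z$ has distribution function $G\circ F$. Since $1-G(w)=G(1-w)$,

$$|c_\gamma(\mu)-y|\le\mathbb E|Z-y|=\int_{-\infty}^yG(F(s))\,ds+\int_y^\infty G(1-F(s))\,ds.$$

On the other hand, $V(\mu)=\int F(1-F)$, so

$$S(\mu,y)=\int_{-\infty}^yF(s)^2\,ds+\int_y^\infty(1-F(s))^2\,ds.$$

Hence $\alpha(c_\gamma)\le\sup_{0<w\le1}G(w)/w^2$. The profile $(1-w)\delta_0+w\delta_1$ with $y=0$ attains the ratio $G(w)/w^2$, so equality holds.

The supremum is attained at $w=\min\{2\gamma,1-\gamma\}$, which gives the stated formula. Its only minimum is the value 2 at $\gamma=1/4$, and this value is optimal by Theorem 1. ∎

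### D.3 Proof of Theorem 9

A minimizer exists because $J$ is weakly continuous on a weakly compact set. The derivative of $J\big((1-\epsilon)\lambda+\epsilon\delta_y\big)$ at $\epsilon=0$ is nonnegative:

$$\mathbb E\,\ell(H,y)-\mathbb E\,\ell(Z,H)-\tfrac12\mathbb E\,\ell(Z,y)+\tfrac12\mathbb E\,\ell(Z,Z')\ge0.$$

Rearranging,

$$\mathbb E\,\ell(Z,y)\le2S(\mu,y)-\big[2\,\mathbb E\,\ell(Z,H)-\mathbb E\,\ell(Z,Z')-\mathbb E\,\ell(H,H')\big].$$

The bracket equals $2\|\mathbb E\,\phi(Z)-\mathbb E\,\phi(H)\|^2\ge0$, which proves the bound.

If $\ell$ is a metric, let $\mu$ be uniform on two points at distance $\delta$. Any random prediction has expected loss at least $\delta/2$ against one of them, and both scores are $\delta/4$. So the constant 2 is optimal. For a norm, Jensen's inequality gives $\|\mathbb EZ-y\|\le\mathbb E\|Z-y\|$. ∎

*The two examples.* For the absolute loss on an interval, let $F_\lambda$ be the distribution function of $\lambda$. Then

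$$J(\lambda)=\int\Big(F_\lambda(1-F)+F(1-F_\lambda)-\tfrac12F_\lambda(1-F_\lambda)\Big).$$

The integrand is minimized pointwise by $F_\lambda=2F-\frac12$, clipped to $[0,1]$. This is the distribution function of the central half of $\mu$. For the 0-1 loss, $J(\lambda)=\frac14\|\lambda-2\mu\|_2^2$ plus a term that does not depend on $\lambda$.

## Appendix E. How Can an Ensemble Be Certified from Data?

Define the tandem loss

$$g_{\theta,\theta'}(x,y)=\tfrac12\big(\ell(h_\theta(x),y)+\ell(h_{\theta'}(x),y)-\ell(h_\theta(x),h_{\theta'}(x))\big).$$

Its mean under $\rho\times\rho$ is $S(\mu_x,y)$. It takes values in $[-B/2,B]$, and in $[0,B]$ if $\ell$ is a metric.

*Proof of Corollary 10.* We use the PAC-Bayes-kl inequality (Maurer, 2004). For a $[0,1]$-valued loss, a prior $\Pi$ and $n\ge8$, it states that with probability at least $1-\xi$, every posterior $\Lambda$ satisfies

$$\mathrm{kl}(\hat a\,\|\,a)\le\frac{KL(\Lambda\,\|\,\Pi)+\ln(2\sqrt n/\xi)}{n}.$$

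Here $\hat a$ and $a$ are the empirical and expected losses under $\Lambda$, and $\mathrm{kl}$ is the binary relative entropy.

Apply it to $g$, rescaled to $[0,1]$, with $\Pi=\pi\times\pi$ and $\Lambda=\rho\times\rho$. The right-hand side is then $\varepsilon=\varepsilon(\rho)$. In the general case, use Pinsker's inequality, $a\le\hat a+\sqrt{\varepsilon/2}$. In the metric case, use $\mathrm{kl}(\hat a\|a)\ge(a-\hat a)^2/(2a)$ for $a>\hat a$, which gives $a\le\hat a+\sqrt{2\hat a\varepsilon}+2\varepsilon$. Undoing the scaling and applying (1) completes the proof. ∎

*Proof of (5).* For a metric loss, $g\ge0$ and $g_{\theta,\theta}(x,y)=\ell(h_\theta(x),y)$. Keeping only the $K$ diagonal terms among the $K^2$ pairs gives the inequality.

Equality holds if no two members ever err on the same example. For three such members with equal losses, the bound with $\alpha=2$ is two thirds of the loss of each member. ∎
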